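# Time–Data Tradeoffs Below the Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating a structured parameter $\theta^*\in\mathbb R^p$ from observations $y_i=f(\langle x_i,\theta^*\rangle)$ by projected or proximal gradient steps, each using $n$ fresh Gaussian samples. Such schemes are known to converge quickly once $n$ exceeds the recovery threshold $n_0$. We study their speed for smaller batches. For every convex regularizer we identify a scale $\kappa(n)$ of the descent cone such that the optimally tuned projected scheme needs about $\kappa^{-2}$ iterations per digit of accuracy, while no tuning of the proximal scheme needs fewer than about $\kappa^{-1}$. This quadratic gap is attained. For $s$-sparse vectors and $n=\beta n_0$ with $0<\beta<1$, the two optimal times are $(p/s)^{1-\beta+o(1)}$ and $(p/s)^{(1-\beta)/2+o(1)}$. For low-rank matrices and $n\le cn_0$, they are of order $p/n$ and $\sqrt{n_0p}/n$. The upper bounds hold for unknown nonlinear $f$, and the lower bounds hold for adaptive tuning rules that know $\theta^*$.

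## 1 Introduction

Many estimation tasks ask for a unit vector $\theta^*\in\mathbb R^p$ given features $x_i\sim\mathcal N(0,I_p)$ and responses $y_i=f(\langle x_i,\theta^*\rangle)$, where $f$ is unknown. Least squares then estimates the multiple $v=\mu\theta^*$, where $\mu=\mathbb E[gf(g)]$ and $g\sim\mathcal N(0,1)$. Prior knowledge enters through a convex regularizer $\mathcal R$.

Suppose the data arrive in independent batches $(X_\tau,y_\tau)$ with $X_\tau\in\mathbb R^{n\times p}$, and let $r_\tau=y_\tau-X_\tau\theta_\tau$ be the residual. The two standard updates are

$$\theta_{\tau+1}=\mathcal P_{\mathcal K}\Big(\theta_\tau+\frac{\alpha_\tau}{n}X_\tau^Tr_\tau\Big),\tag{1.1}$$

$$\theta_{\tau+1}=\operatorname{prox}_{\lambda_\tau}\Big(\theta_\tau+\frac{\alpha_\tau}{n}X_\tau^Tr_\tau\Big).\tag{1.2}$$

Here $\mathcal P_{\mathcal K}$ is the projection onto $\mathcal K=\{\theta:\mathcal R(\theta)\le\mathcal R(v)\}$, and $\operatorname{prox}_\lambda(z)$ minimizes $\frac12\|\theta-z\|^2+\lambda\mathcal R(\theta)$.

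Oymak and Soltanolkotabi [1] analyze two extremes. When each batch is larger than the minimal sample size $n_0$, the update (1.2) contracts the error by about $\sqrt{n_0/n}$ per step [1, Theorem A.3]. When each step uses one row of a fixed data set, their guarantee for projection needs order $p$ steps, whatever the regularizer [1, Theorem 3.2].

We ask what lies between these extremes. *How fast can (1.1) and (1.2) be made when each batch is too small to determine the parameter, and are the two schemes still equally fast?*

We answer the first question for (1.1) with an arbitrary convex regularizer. For (1.2) we give a general lower bound and find the optimal speed for the $\ell_1$ and nuclear norms. The answer to the second question is no. The optimal numbers of iterations per constant-factor reduction of the error are as follows.

| Setting | Projected | Proximal |
|---|---|---|
| any convex $\mathcal R$ | $\kappa(n)^{-2}$ | between $\kappa(n)^{-1}$ and $\kappa(n)^{-2}$ |
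| $\ell_1$ norm, $n=\beta n_0$ | $(p/s)^{1-\beta+o(1)}$ | $(p/s)^{(1-\beta)/2+o(1)}$ |
| nuclear norm, $n\le cn_0$ | $p/n$ | $\sqrt{n_0p}/n$ |

The first row holds up to a small relative change in $n$, made precise in Theorem 3.2.

## 2 Precise measures for data and time

Throughout, $\mathcal R:\mathbb R^p\to\mathbb R$ is convex and $v$ is not one of its minimizers. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $B(u,\kappa)$ for a closed ball. The letters $c,C$ denote positive absolute constants.

The *descent cone* $\mathcal C$ is the closed conic hull of $\mathcal K-v$. The *Gaussian width* of a set is $\omega(U)=\mathbb E\sup_{u\in U}\langle g,u\rangle$, with $g$ a standard normal vector. Recovery from one batch of linear observations has its phase transition at $n_0\approx\omega(\mathcal C\cap B(0,1))^2$ [3, 4]. This number measures the cone around its apex. For smaller batches we need its size around other points.

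**Definition 2.1 (width profile and critical scale).** For $0<\kappa\le1$ and $x>0$, let

$$\omega(\kappa)=\sup_{u_0\in\mathcal C,\ \|u_0\|\le1}\omega\big(\mathcal C\cap B(u_0,\kappa)\big),\qquad \kappa(x)=\max\{\kappa\le1:\ \omega(\kappa)^2\le x\}.$$

The function $\omega(\kappa)$ is nondecreasing. By convexity of $\mathcal C$, the ratio $\omega(\kappa)/\kappa$ is nonincreasing, so $\omega$ is continuous. Also $\omega(\kappa)\le\kappa\sqrt p$, and $\omega(1)$ is within a factor of two of $\omega(\mathcal C\cap B(0,1))$.

**Definition 2.2 (nonlinearity parameters).** With $w=f(g)-\mu g$, let $\sigma^2=\mathbb Ew^2$ and $\gamma^2=\mathbb E[g^2w^2]$, as in [1]. We also use $\sigma_4=(\mathbb Ew^4)^{1/4}$.

To measure time, we allow very general tuning. A *tuning rule* chooses $\alpha_\tau\ge0$ from the earlier batches, subject to some finite upper bound. It chooses $\lambda_\tau\ge0$ after seeing the current batch as well. Both choices may depend on $v$ and $\theta_0$.

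**Definition 2.3 (optimal time).** Take $f(g)=\mu g$. A rule *achieves time* $T\ge1$ if there is $A<\infty$ such that

$$\mathbb E\|\theta_\tau-v\|^2\le A(1-1/T)^{2\tau}\|\theta_0-v\|^2$$

for all $\tau$ and all $\theta_0\in\mathcal K$ near $v$. The infima of the achievable times for (1.1) and (1.2) are $T_{\rm proj}(n)$ and $T_{\rm prox}(n)$.

Requiring only local convergence makes the lower bounds stronger. Our upper bounds are global and have explicit prefactors. By Lagrange duality, a projection onto $\mathcal K$ is a proximal step with a data-dependent $\lambda_\tau$. Hence $T_{\rm prox}\le T_{\rm proj}$.

## 3 Precise convergence rates for small batches

### 3.1 Projected gradient descent

Our first result shows that a batch only has to exceed the squared width at a single scale, which we are free to choose.

**Theorem 3.1.** *Let $0<\kappa\le1$ and suppose that*

$$q:=\frac{\omega(\kappa)+3\kappa}{\sqrt n}<1.$$

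*Put $\delta=1-q$. From any $\theta_0\in\mathcal K$, the iterates (1.1) with $\alpha_\tau=\delta\kappa^2/4$ satisfy*

$$\mathbb E\|\theta_\tau-v\|^2\le\Big(1-\frac{\delta^2\kappa^2}{8}\Big)^\tau\|\theta_0-v\|^2+\frac{5q^2}{\delta^2}(\sigma^2+\gamma^2).$$

For $\kappa=1$ and $n\gg n_0$, the residual term is proportional to $n_0/n$, as in [1]. Decreasing $\kappa$ lowers both the required batch size and the residual, at the price of $\kappa^{-2}$ iterations. The next theorem shows that this price is unavoidable for every regularizer.

**Theorem 3.2.** *Let $0<\delta<1$, $\kappa_-=\kappa((1-\delta)n)$ and $\kappa_+=\kappa((1+\delta)(n+1))$. Then*

$$\frac{c\,\delta^2}{\kappa_+^2}\le T_{\rm proj}(n)\le\frac{C}{\delta^4\kappa_-^2},\qquad \frac{c\,\delta}{\kappa_+}\le T_{\rm prox}(n)\le T_{\rm proj}(n).$$

The batch size enters with a constant arbitrarily close to one. This matters because $\kappa(n)$ can depend exponentially on $n$, as it does for sparse vectors.

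### 3.2 Proximal gradient methods for sparse vectors

Theorem 3.2 leaves room for a quadratic speedup. We now show that soft thresholding achieves it.

Let $\|h\|_{(s)}$ be the Euclidean norm of the $s$ largest entries of $h$ in magnitude. For matrices, use singular values instead. If $v$ is $s$-sparse and $\hat\theta$ is the best $s$-sparse approximation of $\theta$, then $\|\hat\theta-v\|^2\le2\langle\theta-v,\hat\theta-v\rangle$. Therefore $\|\hat\theta-v\|\le3\|\theta-v\|_{(s)}$. The same holds with rank in place of sparsity.

**Theorem 3.3.** *There are absolute constants $C_0,c$ with the following property. Let $\mathcal R=\|\cdot\|_1$, let $\theta^*$ have $s$ nonzero entries, and let $4\le t\le\sqrt{n/s}-2C_0$. Put $q=(t+C_0)\sqrt{s/n}$ and $\delta=1-q$. Run (1.2) with*

$$\alpha_\tau=\alpha=c(q\delta)^3\min\Big\{1,\sqrt{\frac np}\,e^{(t-1)^2/4}\Big\},\qquad\lambda_\tau=\frac{t\alpha\|r_\tau\|}{n}.$$

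*Then, from any $\theta_0$,*

$$\big(\mathbb E\|\theta_\tau-v\|_{(s)}^3\big)^{1/3}\le C\sqrt n\Big(1-\frac{\alpha\delta}2\Big)^{\tau/3}\|\theta_0-v\|+\frac{Cq}{\delta}\sigma_4.$$

This rule needs no knowledge of $f$, $\mathcal R(v)$ or the initial error. Since $n_0=(2+o(1))s\log(p/s)$ as $p/s\to\infty$, the following corollary covers every fixed fraction of the threshold.

**Corollary 3.4.** *Let $\mathcal R=\|\cdot\|_1$ and let $\theta^*$ have $s$ nonzero entries. If $p/s\to\infty$ and $n/(2s\log(p/s))\to\beta\in(0,1)$, then*

$$T_{\rm proj}(n)=(p/s)^{1-\beta+o(1)},\qquad T_{\rm prox}(n)=(p/s)^{(1-\beta)/2+o(1)}.$$

Both exponents fall linearly with the batch size and vanish exactly at the recovery threshold. Below it, the penalized scheme is quadratically faster, even though the constrained scheme is given the exact value of $\|v\|_1$.

### 3.3 Proximal gradient methods for low-rank matrices

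Now let $\theta^*$ be a $d\times m$ matrix of rank $k$, with $d\le m$, and let $\mathcal R$ be the nuclear norm. Put $p=dm$ and $s=km$, so that $n_0\asymp s$.

**Theorem 3.5.** *There are absolute constants $C_0,c$ with the following property. Let $n\le s$ and $0<\alpha\le cn/\sqrt{sp}$. Run (1.2) with $\alpha_\tau=\alpha$ and $\lambda_\tau=C_0\alpha^2m\sqrt d\,\|r_\tau\|/n^{3/2}$. Then, from any $\theta_0$,*

$$\mathbb E\|\theta_\tau-v\|_{(k)}^3\le\sqrt k\,(1-\alpha)^\tau\|\theta_0-v\|^3+C\,\frac{\alpha\sqrt{sp}}{n}\,\sigma_4^3.$$

**Corollary 3.6.** *For the nuclear norm and $1\le n\le cs$,*

$$T_{\rm proj}(n)\asymp\frac pn,\qquad T_{\rm prox}(n)\asymp\frac{\sqrt{sp}}{n}.$$

For a rank-one $d\times d$ matrix, singular value thresholding thus uses order $d^{3/2}$ samples per digit, while projection uses order $d^2$. Both counts drop to order $d$ when the batch size is a large constant times $d$.

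## 4 Prior art

Time–data tradeoffs for projected gradient descent above the phase transition were established in [2] and extended to nonlinear observations in [1]. Sketched projected gradients [5] likewise use sketches larger than the squared Gaussian width. Other work addresses small batches in three ways.

- **Variance-based analyses.** Guarantees for projected and proximal stochastic gradients, such as [6, 7], are expressed through smoothness and gradient variance. Here the variance is of order $(p/n)\|\theta-v\|^2$, which leads to time of order $p/n$.
- **Scaling limits.** Online regularized regression [8] and mini-batch message passing [9] have exact descriptions when the sparsity is proportional to $p$. The polynomial gaps above are constants in that regime.
- **Other algorithms.** Dual averaging and mirror descent have only logarithmic dependence on $p$ for sparse vectors [10, 11]. Our lower bounds concern the iterations (1.1) and (1.2) and are not information-theoretic.

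To our knowledge, the characterization in Theorem 3.2, the exponents in Corollary 3.4 and the low-rank rates in Corollary 3.6 are new.

Several ingredients are borrowed. Separating the Gaussian features along the signal and the error follows [1]. Localized widths, including suprema over the center, are standard in constrained least squares [12, 13]. Thresholds proportional to the residual norm come from approximate message passing [14]. Controlling a second moment with a cubic Lyapunov function is a classical device in queueing theory. The first inequality in the proof of Lemma 6.4 is familiar from null space conditions [15].

## 5 Conclusion and future directions

Below the phase transition, the width profile of the descent cone determines the speed of projection and limits what proximal steps can gain. Three questions remain.

- **General proximal rates.** Both ends of the range for $T_{\rm prox}$ in Theorem 3.2 occur: the lower in Corollary 3.4, and the upper in Corollary 3.6 with $k=d$. We do not have a formula for every regularizer.
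- **Prescribed initialization.** The lower bounds use a worst-case starting point near $v$. They do not address the particular start $\theta_0=0$.
- **Residual error.** Our optimality claims concern convergence rates. We have not optimized the residual terms caused by the nonlinearity.

## 6 Proofs

We analyze one step conditionally on the past and drop the index $\tau$. Write $h=\theta_\tau-v$ and $h_+=\theta_{\tau+1}-v$. The error before the projection or proximal map is

$$\tilde h=(1-\alpha)h+\zeta,\qquad\zeta=\frac\alpha nX^Tr+\alpha h.$$

Put $\bar r=\|r\|/\sqrt n$ and $\varepsilon=\alpha\bar r/\sqrt n$. For a random vector, $\|\cdot\|_{L^j}$ is the $L^j$ norm of its length.

### 6.1 Preliminaries

**Lemma 6.1.** *Let $Q$ be the orthogonal projector onto $\operatorname{span}(\theta^*,h)$ and let $e=Q\zeta$. Then $\mathbb Ee=0$. If $g$ is a standard normal vector independent of $(e,\varepsilon)$, then every convex $F$, possibly depending on $(e,\varepsilon)$, satisfies*

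$$\mathbb EF(\zeta)\le\mathbb EF(e+\varepsilon g).\tag{6.1}$$

*Moreover,*

$$\|\bar r\|_{L^2}^2=\sigma^2+\|h\|^2,\qquad\|\bar r\|_{L^4}\le\sigma_4+\Big(1+\frac1{2n}\Big)\|h\|,\qquad\mathbb E\bar r\ge\sqrt{2/\pi}\,\|h\|-\sigma,$$

$$\|e\|_{L^2}\le\frac\alpha{\sqrt n}\big(\sqrt{\sigma^2+\gamma^2}+2\|h\|\big),\qquad\|e\|_{L^3}\le\frac{C\alpha}{\sqrt n}(\sigma_4+\|h\|).$$

*Proof.* We have $r_i=w_i-\langle x_i,h\rangle$ with $\mathbb E[w_ix_i]=0$. This gives $\mathbb E\zeta=0$ and the formula for $\|\bar r\|_{L^2}$.

Both $r$ and $e$ are functions of $XQ$, which is independent of $X(I-Q)$. Given $XQ$, the vector $\zeta$ therefore has the law of $e+\varepsilon(I-Q)g$. Adding the conditionally independent, centered vector $\varepsilon Qg$ and applying Jensen's inequality proves (6.1).

Next, $\|Xh\|=\|h\|\chi$, where $\chi^2$ is chi-squared with $n$ degrees of freedom. The other bounds on $\bar r$ follow from the triangle inequality, $\mathbb E\chi^4=n(n+2)$ and $\mathbb E\chi\ge\sqrt{2n/\pi}$.

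Finally, $e$ is $\alpha/n$ times a centered sum of the independent vectors $r_iQx_i$, which lie in a plane. We have $\mathbb E[w_i^2\|Qx_i\|^2]\le\gamma^2+\sigma^2$ and $\mathbb E[\langle x_i,h\rangle^2\|Qx_i\|^2]\le4\|h\|^2$, which gives the $L^2$ bound. The $L^3$ bound follows from the Marcinkiewicz–Zygmund and Hölder inequalities. ∎

### 6.2 Key lemma for ruling out large steps

All our lower bounds come from one potential. For a nonempty compact set $U\subset\mathcal C$, let $\Phi(h)=\max_{u\in U}\langle h,u\rangle$. For a unit vector $a$, let $P_a=I-aa^T$, and define the cap

$$U(a,\ell)=\{u\in U:\ \langle a,u\rangle\ge\Phi(a)-\ell\}.$$

The lemma says that if thin caps are wide, only small steps can decrease $\Phi$.

**Lemma 6.2.** *Let $\delta,\ell>0$ and let $U\subset\mathcal C\cap B(0,1+\delta)$ be nonempty and compact. Consider the condition*

$$\omega\big(P_aU(a,\ell)\big)\ge(1+2\delta)\sqrt{n+1}.\tag{6.2}$$

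*If (6.2) holds for all unit vectors $a\in\mathcal C$, then $T_{\rm proj}(n)\ge\delta/\ell$. If it holds for all unit vectors $a\in\mathbb R^p$, then $T_{\rm prox}(n)\ge\delta/\ell$.*

*Proof.* Since times are at least one, we may assume $\ell<\delta$. Put $\Phi^+=\max(\Phi,0)$.

**The gradient step.** Let $h\ne0$ and $a=h/\|h\|$. For the projected scheme $a\in\mathcal C$, so (6.2) applies in either case. The observations are linear, and hence

$$\tilde h=\Big(1-\frac{\alpha\chi^2}n\Big)h+\frac{\alpha\chi\|h\|}{n}P_ag,$$

where $\chi=\|Xa\|$ is independent of $g$ and $\mathbb E\chi\ge n/\sqrt{n+1}$.

Let $u(g)$ maximize $\langle P_ag,u\rangle$ over the cap. Then $\langle h,u(g)\rangle$ lies between $\Phi(h)-\ell\|h\|$ and $\Phi(h)$. For every $\alpha\ge0$, it follows that

$$\begin{aligned}\mathbb E\Phi(\tilde h)\ge\mathbb E\langle\tilde h,u(g)\rangle&\ge(1-\alpha)\Phi(h)-\ell\|h\|+\alpha(1+2\delta)\|h\|\\&\ge\Phi(h)+(\alpha\delta-\ell)\|h\|.\end{aligned}$$

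The last step uses $\Phi(h)\le(1+\delta)\|h\|$. Thus $\mathbb E\Phi(\tilde h)\ge\Phi(h)$ when $\alpha\ge\ell/\delta$. For smaller $\alpha$, Jensen's inequality gives $\mathbb E\Phi(\tilde h)\ge(1-\alpha)\Phi(h)$. In both cases, and trivially when $h=0$,

$$\mathbb E\Phi^+(\tilde h)\ge(1-\ell/\delta)\,\Phi^+(h).\tag{6.3}$$

**The shrinkage step.** In both schemes, $h_+=\tilde h-\lambda W$ for some $\lambda\ge0$ and $W\in\partial\mathcal R(v+h_+)$. Define

$$\psi(x)=\sup\Big\{\frac{\langle W,u\rangle_+}{\|W\|}:\ u\in U,\ 0\ne W\in\partial\mathcal R(\theta),\ \|\theta-v\|\le x\Big\}.$$

Every subgradient at $v$ is nonzero and has nonpositive inner product with each element of $\mathcal C$. The subdifferential is locally bounded and has a closed graph. Hence the bounded function $\psi$ tends to zero as $x\to0$. By subadditivity of $\Phi^+$,

$$\Phi^+(h_+)\ge\Phi^+(\tilde h)-\|\tilde h-h_+\|\,\psi(\|h_+\|).\tag{6.4}$$

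**Iteration.** The set $U$ contains a nonzero point, at which $\Phi$ is positive. Feasible directions are dense in $\mathcal C$. We can therefore choose a unit vector $a_0$ with $\Phi(a_0)>0$ and $\theta_0=v+Ma_0\in\mathcal K$ for all small $M>0$.

Suppose a rule achieves time $T$. Fix $\tau$ and let $M\to0$. By Definition 2.3 and boundedness of the step sizes, $h_+$ and $\tilde h$ have unconditional $L^2$ norms $O(M)$ at each of the first $\tau$ steps. By Cauchy–Schwarz and bounded convergence, the last term of (6.4) has expectation $o(M)$. Iterating (6.3) and (6.4) gives

$$(1+\delta)\sqrt A\,(1-1/T)^\tau M\ge\mathbb E\Phi^+(\theta_\tau-v)\ge(1-\ell/\delta)^\tau M\Phi(a_0)-o(M).$$

Divide by $M$, let $M\to0$, and then let $\tau\to\infty$. We obtain $T\ge\delta/\ell$. ∎

### 6.3 Proof of Theorem 3.1

Put $\sigma'=\sqrt{\sigma^2+\gamma^2}$, $b=q(\|h\|+\sigma')$ and $M=\max(\|h\|,b)$. If $M=0$ then $h_+=0$, so assume $M>0$. Let $h'=(1-\alpha)h\in\mathcal C$ and $z=h_+-h'$.

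Since $0\in\mathcal K-v$, the projection inequality gives $\|h_+\|^2\le\langle\tilde h,h_+\rangle$. Therefore

$$\|h_+\|^2\le2\langle\tilde h,h_+\rangle-\|h_+\|^2=\|h'\|^2+2\langle\zeta,h'\rangle+2\langle\zeta,z\rangle-\|z\|^2.$$

Define $Z=\sup\{\langle\zeta,u\rangle:\ h'+u\in\mathcal C,\ \|u\|\le\kappa M\}\ge0$. The set $\mathcal C-h'$ is convex and contains $0$ and $z$. Hence $\langle\zeta,z\rangle\le Z\max\{1,\|z\|/(\kappa M)\}$, and

$$2\langle\zeta,z\rangle-\|z\|^2\le2Z+\frac{Z^2}{\kappa^2M^2}.$$

With $g$ in place of $\zeta$, the supremum defining $Z$ has mean at most $M\omega(\kappa)$, because $\|h'\|\le M$. Its variance is at most $\kappa^2M^2$ by the Gaussian Poincaré inequality. Since $Z^2$ is convex in $\zeta$, Lemma 6.1 gives

$$\|Z\|_{L^2}\le\kappa M\|e\|_{L^2}+M(\omega(\kappa)+\kappa)\|\varepsilon\|_{L^2}\le\alpha Mb.$$

Consequently,

$$\mathbb E\|h_+\|^2\le(1-\alpha)^2\|h\|^2+2\alpha Mb+\alpha^2b^2/\kappa^2.$$

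Let $D=q^2\sigma'^2/\delta$. Since $q=1-\delta$, convexity of the square gives $b^2\le(1-\delta)\|h\|^2+D$. Thus

$$2Mb\le\|h\|^2+b^2+(b^2-\|h\|^2)_+\le(2-\delta)\|h\|^2+2D.$$

Using $\alpha\le\alpha/\kappa^2=\delta/4$, we arrive at

$$\mathbb E\|h_+\|^2\le(1-\alpha\delta/2)\|h\|^2+\tfrac94\alpha D.$$

Iterating proves the theorem. ∎

### 6.4 Proof of Theorem 3.2

For the upper bound, apply Theorem 3.1 with $\kappa=\delta\kappa_-/12$. Then $q\le\sqrt{1-\delta}+\delta/4\le1-\delta/4$, which gives $T_{\rm proj}\le C\delta^{-4}\kappa_-^{-2}$.

For the lower bounds, put $\kappa=\kappa_+$ and $\delta'=\delta/10$. We may assume $\kappa<\delta'$, since all times are at least one. By continuity,

$$\omega(\kappa)=\sqrt{(1+\delta)(n+1)}>(1+2\delta')\sqrt{n+1}+\kappa.$$

Choose $u_0$ as in Definition 2.1 such that $U_0=\mathcal C\cap B(u_0,\kappa)$ has width exceeding the right side. Then every unit vector $a$ satisfies

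$$\omega(P_aU_0)\ge\omega(U_0)-\kappa\ge(1+2\delta')\sqrt{n+1}.$$

**Proximal steps.** Take $U=U_0$ and $\ell=2\kappa$. Every cap equals $U_0$, so Lemma 6.2 gives $T_{\rm prox}\ge\delta'/(2\kappa)$.

**Projections.** Take $U=\mathcal C\cap B(u_0,b)$ with $b=\delta'$, and let $a\in\mathcal C$ be a unit vector. To each $u_0+z\in U_0$ associate

$$u=u_0+z+\Big(\sqrt{b^2-\|P_az\|^2}-\langle a,z\rangle\Big)a.\tag{6.5}$$

The coefficient of $a$ is nonnegative because $\|z\|\le b$. Since $a\in\mathcal C$, it follows that $u\in\mathcal C$. Moreover $\|u-u_0\|=b$, $P_au=P_a(u_0+z)$, and

$$\langle a,u\rangle\ge\langle a,u_0\rangle+b-\kappa^2/b\ge\Phi(a)-\kappa^2/b.$$

Hence $P_aU(a,\kappa^2/b)\supset P_aU_0$, and Lemma 6.2 gives $T_{\rm proj}\ge\delta'^2/\kappa^2$. ∎

### 6.5 Proof of Theorem 3.3

Let $S$ be the support of $\theta^*$. Put $x=\|h_S\|$, $z=h_{S^c}$ and $\rho=x+\|z\|+\sigma_4$. The threshold is $\lambda=t\varepsilon$. The hypotheses imply $\min(q,\delta)\ge C_0/\sqrt n$.

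**On the support.** We have $x_+\le(1-\alpha)x+\|\zeta_S\|+t\varepsilon\sqrt s$. Lemma 6.1 gives

$$\|\zeta_S\|_{L^3}\le C\alpha\rho\sqrt{s/n},\qquad t\sqrt s\,\|\varepsilon\|_{L^3}\le(t+1)\alpha\rho\sqrt{s/n}.$$

For large $C_0$, therefore, $\|x_+\|_{L^3}\le(1-\alpha)x+\alpha q\rho$. By convexity of the cube,

$$(q\rho)^3\le(1-\delta)x^3+4q^3\delta^{-2}(\|z\|^3+\sigma_4^3).$$

Using convexity once more, with $D=8\alpha/\delta^2$, we get

$$\mathbb Ex_+^3\le(1-\alpha\delta)x^3+\tfrac12Dq^3(\|z\|^3+\sigma_4^3).\tag{6.6}$$

**Off the support.** Let $G(z)=K\|z\|_3^3+\|z\|^3$ with $K=12\sqrt n/\alpha$. We claim that

$$\mathbb EG(z_+)\le(1-\alpha)K\|z\|_3^3+\frac{(q\delta)^3}{16}(x^3+\|z\|^3+\sigma_4^3).\tag{6.7}$$

The composition of $G$ with soft thresholding is convex. By (6.1), we may replace $z_+$ by the vector $\hat z$ obtained by thresholding $z'+\varepsilon g_{S^c}$ at level $t\varepsilon$, where $z'=(1-\alpha)z+e_{S^c}$. Splitting the threshold gives

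$$|\hat z_j|\le b_j+\varepsilon o_j,\qquad b_j=(|z'_j|-\varepsilon)_+,\qquad o_j=(|g_j|-t+1)_+.$$

For $u\ge0$, we have $\mathbb P(o_j>u)\le e^{-(t-1)^2/2}e^{-u^2/2}$. The first four moments of $o_j$ are thus at most $\pi_t:=8e^{-(t-1)^2/2}\le2/9$.

Now expand the cube, using $b_j^3+3\varepsilon b_j^2\le|z_j'|^3$ and $2\varepsilon b_j\le b_j^2+\varepsilon^2$. This gives

$$\mathbb E_g\|\hat z\|_3^3\le\|z'\|_3^3-2\varepsilon\|b\|^2+3\varepsilon^3p\pi_t.$$

Since $\mathbb E\|o\|^4\le(1+p\pi_t)^2$, we also have

$$\mathbb E_g\|\hat z\|^3\le4\|b\|^3+4\varepsilon^3(1+p\pi_t)^{3/2}.$$

As $2K\varepsilon=24\bar r$, the terms involving $b$ contribute at most

$$4\|b\|^3-24\bar r\|b\|^2\le4\|z'\|^3\mathbf 1\{\|z'\|>6\bar r\}\le32\|e\|^3+32\|z\|^3\mathbf 1\{\bar r<\|z\|/3\}.$$

The last step uses $\|z'\|\le2\max(\|z\|,\|e\|)$.

Given the columns of $X$ indexed by $S$, the residual is Gaussian with covariance $\|z\|^2I_n$. Anderson's inequality and the Chernoff bound give

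$$\mathbb P(\bar r<\|z\|/3)\le\mathbb P(\chi^2\le n/9)\le e^{-n/2}.$$

Also, Taylor's formula and $\mathbb Ee=0$ give

$$\mathbb E\|z'\|_3^3\le(1-\alpha)\|z\|_3^3+3\|z\|\,\mathbb E\|e\|^2+\mathbb E\|e\|^3.$$

Collecting terms and applying Lemma 6.1, we obtain

$$\mathbb EG(z_+)\le(1-\alpha)K\|z\|_3^3+C\rho^3\Big[\frac\alpha{\sqrt n}+\frac{\alpha^2p\pi_t}n+\Big(\frac{\alpha^2(1+p\pi_t)}n\Big)^{3/2}+e^{-n/2}\Big],$$

where $C$ does not depend on $c$ or $C_0$. Our step size satisfies $\alpha\le c(q\delta)^3$ and $\alpha^2p\pi_t/n\le8c^2(q\delta)^6$. Since $q\delta\ge C_0/(2\sqrt n)$, we also have $e^{-n/2}\le2n^{-3/2}\le16(q\delta/C_0)^3$. Taking $C_0$ large and $c$ small proves (6.7).

**Combining the estimates.** Let $L=x^3+DG(z)$. Inequalities (6.6) and (6.7) give

$$\begin{aligned}\mathbb EL_+&\le(1-\alpha\delta/2)x^3+(1-\alpha)DK\|z\|_3^3+\tfrac9{16}Dq^3(\|z\|^3+\sigma_4^3)\\&\le(1-\alpha\delta/2)L+Dq^3\sigma_4^3.\end{aligned}$$

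Thus $\mathbb EL_\tau\le(1-\alpha\delta/2)^\tau L_0+16(q\sigma_4/\delta)^3$. Finally, $DK=96\sqrt n/\delta^2$ lies between $\sqrt s$ and $Cn^{3/2}$, so

$$\|h\|_{(s)}^3\le4\big(x^3+\sqrt s\,\|z\|_3^3\big)\le4L\le Cn^{3/2}\|h\|^3.$$

This completes the proof. ∎

### 6.6 Proof of Corollary 3.4

The descent cone is $\mathcal C=\{u:\langle\operatorname{sgn}(v),u\rangle+\|u_{S^c}\|_1\le0\}$. Fix $b\in(0,1)$, and put $\kappa=(s/p)^{(1-b)/2}$ and $t=\sqrt{2b\log(p/s)}$. We first show that

$$\omega(\kappa)=(1+o(1))\,t\sqrt s.\tag{6.8}$$

For the upper bound, any $u\in\mathcal C\cap B(u_0,\kappa)$ with $\|u_0\|\le1$ satisfies $\|u_{S^c}\|_1\le(1+\kappa)\sqrt s$. Write $g=g_S+g'+g''$, where $g'$ is $g_{S^c}$ clipped to $[-t,t]$. Then

$$\langle g,u-u_0\rangle\le\kappa\|g_S\|+\kappa\|g''\|+(1+\kappa)t\sqrt s-\langle g',u_0\rangle.$$

The last term is centered, and $\kappa^2\mathbb E\|g''\|^2\le2\kappa^2pe^{-t^2/2}=2s$. This gives the upper bound in (6.8).

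For the lower bound, take $u_0=-\operatorname{sgn}(v)/\sqrt s$ and $J=\lceil s/\kappa^2\rceil$. Choose $J$ disjoint blocks in $S^c$, each of size $\lfloor(p-s)/J\rfloor=(p/s)^{b+o(1)}$. In each block, place the value $\operatorname{sgn}(g_j)\sqrt s/J$ at the coordinate where $|g_j|$ is largest. The resulting vector $z$ has $\|z\|\le\kappa$ and $u_0+z\in\mathcal C$. The asymptotics of Gaussian maxima give $\mathbb E\langle g,z\rangle=(1+o(1))t\sqrt s$, proving (6.8).

By monotonicity, $\kappa(x)=(s/p)^{(1-b)/2+o(1)}$ whenever $x/(2s\log(p/s))\to b$. Apply Theorem 3.2 with a fixed small $\delta$, and then let $\delta\to0$. This gives both bounds on $T_{\rm proj}$ and the lower bound on $T_{\rm prox}$.

For the remaining bound, apply Theorem 3.3 with $t=\sqrt{n/s}-2C_0$. Then $q\ge1/2$, $\delta=C_0\sqrt{s/n}$, and $\alpha\delta=(s/p)^{(1-\beta)/2+o(1)}$. Since $\|h\|\le\sqrt{p/s}\,\|h\|_{(s)}$, this rule achieves time $6/(\alpha\delta)$. ∎

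### 6.7 Proof of Theorem 3.5

Let $V(h)=\sum_j\varsigma_j(h)^3$, where $\varsigma_1\ge\varsigma_2\ge\cdots$ are the singular values. This function is convex. The next two lemmas bound how noise increases it and how thresholding decreases it.

**Lemma 6.3.** *For $d\times m$ matrices $a,e$ and a standard Gaussian matrix $g$,*

$$V(a+e)\le V(a)+\langle\nabla V(a),e\rangle+3\|a\|\|e\|^2+\|e\|^3,$$

$$\mathbb EV(a+\varepsilon g)\le V(a)+3m\sqrt d\,\varepsilon^2\big(\|a\|+\varepsilon\sqrt p\big).$$

*Proof.* Let $H(a)=\begin{pmatrix}0&a\\a^T&0\end{pmatrix}$, so that $V(a)=\frac12\operatorname{tr}|H(a)|^3$. We use the Daleckii–Krein formula [16, Chapter V]. For $\varphi\in C^2$ and symmetric $A$ with eigenvalues $\nu_i$, the second derivative of $\operatorname{tr}\varphi(A)$ in a symmetric direction $E$ is $\sum_{ij}\varphi'[\nu_i,\nu_j]E_{ij}^2$. Here the brackets denote divided differences, and $E$ is written in an eigenbasis of $A$.

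For $\varphi(x)=|x|^3$, we have $\varphi'[x,y]\le3(|x|+|y|)$. Hence

$$\nabla^2V(a)[e,e]\le3\operatorname{tr}\big(|H(a)|H(e)^2\big)\le6\|a\|\|e\|^2,$$

and Taylor's formula gives the first claim.

The sum of $H(e)^2$ over the standard basis is $\operatorname{diag}(mI_d,dI_m)\preceq mI$. The Laplacian of $V$ at $a$ is therefore at most $6m\mathcal R(a)\le6m\sqrt d\,\|a\|$. Integrating the heat equation up to time $\varepsilon^2$ gives the second claim. ∎

**Lemma 6.4.** *If $v$ has rank $k$ and $W\in\partial\mathcal R(v+h)$, then*

$$\langle W,\nabla V(h)\rangle\ge3\big(\|h\|^2-2\|h\|_{(k)}^2\big).$$

*Proof.* Mirsky's inequality [16] states that $\mathcal R(v+h)\ge\sum_j|\varsigma_j(v)-\varsigma_j(h)|$. Writing $\varsigma_j=\varsigma_j(h)$, we obtain

$$\langle W,h\rangle\ge\mathcal R(v+h)-\mathcal R(v)\ge\sum_{j>k}\varsigma_j-\sum_{j\le k}\varsigma_j.$$

Let $h=\sum_j\varsigma_ja_jb_j^T$ be a singular value decomposition and put $c_j=1-a_j^TWb_j\in[0,2]$. The display says that

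$$\sum_{j>k}c_j\varsigma_j\le\sum_{j\le k}(2-c_j)\varsigma_j.$$

Multiplying by $\varsigma_k$ and using the ordering gives the same inequality with $\varsigma_j^2$ in place of $\varsigma_j$. Since $\langle W,\nabla V(h)\rangle=3\sum_j(1-c_j)\varsigma_j^2$, the claim follows. ∎

We now prove the theorem. Put $\rho=\|h\|+\sigma_4$ and $\xi=\alpha\sqrt{p/n}$. Then

$$\alpha\le\xi\le c,\qquad\varepsilon=\frac{\xi\bar r}{\sqrt p},\qquad\lambda=\frac{C_0\xi^2\bar r}{\sqrt d},\qquad\|e\|_{L^3}\le\frac{C\xi\rho}{\sqrt p}.$$

Apply (6.1), then the second part of Lemma 6.3 with $a=(1-\alpha)h+e$, and then its first part with $\mathbb Ee=0$. For an absolute constant $C_1$, this gives

$$\mathbb EV(\tilde h)\le(1-\alpha)^3V(h)+C_1\xi^2\rho^3/\sqrt d.\tag{6.9}$$

Set $C_0=2C_1$ and assume $c\le1/C_0$. We have $h_+=\tilde h-\lambda W$, where $W\in\partial\mathcal R(v+h_+)$ and $\|W\|\le\sqrt d$. Hence $\Delta=\|h_+-h\|$ satisfies

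$$\|\Delta\|_{L^3}\le\alpha\|h\|+\|\zeta\|_{L^3}+\sqrt d\,\|\lambda\|_{L^3}\le C\xi\rho.$$

By convexity of $V$ and Lemma 6.4 applied at $h_+$,

$$V(\tilde h)-V(h_+)\ge3\lambda\big(\|h_+\|^2-2\|h_+\|_{(k)}^2\big)\ge3\lambda\big(\tfrac12\|h\|^2-4\|h\|_{(k)}^2-5\Delta^2\big).$$

By Lemma 6.1 and Hölder's inequality, the expectation of $\bar r$ times the last bracket is at least

$$\tfrac12\big(\sqrt{2/\pi}\,\|h\|-\sigma_4\big)\|h\|^2-4\rho\|h\|_{(k)}^2-C\xi^2\rho^3\ \ge\ \tfrac14\rho^3-C\sigma_4^3-C\|h\|_{(k)}^3.$$

The inequality holds for small $c$ by Young's inequality, since $\frac12\sqrt{2/\pi}>\frac14$. By our choice of $C_0$, the term $\frac14\rho^3$ absorbs the last term of (6.9). Using $\|h\|_{(k)}^3\le\sqrt k\,V(h)$, we get

$$\mathbb EV(h_+)\le(1-\alpha)^3V(h)+\frac{C\xi^2}{\sqrt d}\big(\sqrt k\,V(h)+\sigma_4^3\big).$$

Now $\xi^2\sqrt{k/d}=\alpha^2\sqrt{sp}/n\le c\alpha$. For small $c$, therefore,

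$$\sqrt k\,\mathbb EV(h_+)\le(1-\alpha)\sqrt k\,V(h)+C\alpha^2\frac{\sqrt{sp}}n\sigma_4^3.$$

Iterating and using $V(h)\le\|h\|^3$ proves the theorem. ∎

### 6.8 Proof of Corollary 3.6

Let $v=\sum_{j\le k}\varsigma_ja_jb_j^T$ be a singular value decomposition and put $u_0=-k^{-1/2}\sum_{j\le k}a_jb_j^T$. The directional derivative of $\mathcal R$ at $v$ along $u_0+z$ is at most $-\sqrt k+\sqrt d\,\|z\|$. Hence

$$B(u_0,b)\subset\mathcal C,\qquad b=\sqrt{k/d}=\sqrt{s/p}.$$

It follows that $\omega(\kappa)\asymp\kappa\sqrt p$ for $\kappa\le b$. Theorem 3.2 with $\delta=1/2$ now gives $T_{\rm proj}\asymp p/n$ for $n\le cs$. Theorem 3.5 with the largest permitted step size gives $T_{\rm prox}\le C\sqrt{sp}/n$.

For the matching lower bound, take $U=B(u_0,b)$ and $\delta=1$ in Lemma 6.2. Let $\kappa=C\sqrt{n/p}$, with $C$ large enough that $\omega(P_aB(u_0,\kappa))\ge3\sqrt{n+1}$. If $c$ is small, then $\kappa\le b$.

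Because $U$ is a whole ball, the point (6.5) lies in $U(a,\kappa^2/b)$ for every $\|z\|\le\kappa$ and every unit vector $a\in\mathbb R^p$. Thus (6.2) holds in all directions with $\ell=\kappa^2/b$, and

$$T_{\rm prox}(n)\ge\frac b{\kappa^2}\ge\frac{c\sqrt{sp}}{n}.\qquad∎$$

## References

1. S. Oymak and M. Soltanolkotabi. Fast and reliable parameter estimation from nonlinear observations. arXiv:1610.07108.
2. S. Oymak, B. Recht and M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. arXiv:1507.04793.
3. V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.
4. D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. arXiv:1303.6672.
5. J. Tang, M. Golbabaee and M. Davies. Gradient projection iterative sketch for large-scale constrained least-squares. *ICML*, 2017.
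6. J. Tang, K. Egiazarian, M. Golbabaee and M. Davies. The practicality of stochastic optimization in imaging inverse problems. arXiv:1910.10100.
7. L. Condat and P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428.
8. C. Wang, J. Mattingly and Y. M. Lu. Scaling limit: exact and tractable analysis of online learning algorithms with applications to regularized regression and PCA. arXiv:1712.04332.
9. A. Manoel, F. Krzakala, E. Tramel and L. Zdeborová. Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. arXiv:1706.00705.
10. A. Agarwal, S. Negahban and M. Wainwright. Stochastic optimization and sparse statistical recovery: an optimal algorithm for high dimensions. arXiv:1207.4421.
11. A. Juditsky, A. Kulunchakov and H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. arXiv:2006.06365.
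12. S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 2014.
13. A. Prasadan and M. Neykov. Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. Preprint, 2024.
14. D. Donoho, A. Maleki and A. Montanari. Message-passing algorithms for compressed sensing. *PNAS*, 2009.
15. S. Oymak, K. Mohan, M. Fazel and B. Hassibi. A simplified approach to recovery conditions for low rank matrices. *ISIT*, 2011.
16. R. Bhatia. *Matrix Analysis*. Springer, 1997.
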